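# Unique projections onto half-spaces in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgradient extragradient algorithms on Hadamard manifolds project onto half-spaces defined by the inverse exponential map. In dimension at least three, these sets are all convex only if the curvature is constant. We ask when nearest points are nevertheless unique, and we give a necessary and sufficient condition on the Hessian of the squared distance. It holds on all rank one symmetric spaces of noncompact type, and whenever $-3/2\le K\le-1$ and $\|\nabla R\|\le 1/2$. In contrast, a Hadamard manifold that contains a flat plane and has unique projections onto all half-spaces must be Euclidean. Uniqueness still holds within a uniform distance of every half-space on symmetric Hadamard manifolds, and under strict negative quarter pinching with bounded $\nabla R$. The pinching constant cannot be lowered. For positive definite matrices of any size $n\ge2$ with the affine-invariant metric, the best such distance lies between $1$ and $2.24$.

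**Keywords** Hadamard manifolds · Half-space · Metric projection · Chebyshev set · Subgradient extragradient algorithm

**Mathematics Subject Classification (2020)** 53C24 · 53C20 · 41A65 · 49J40

## 1 Introduction

This paper concerns the projection step of subgradient extragradient algorithms for variational inequality problems. In linear spaces, these algorithms replace one projection onto the feasible set by a projection onto a half-space [2]. Tan, Chen, Li and Ou [1] formulate this step on an arbitrary Hadamard manifold $\mathcal X$. Their Algorithms 3.1–3.3 define the next iterate as the projection of a trial point onto a set of the form

$$H(r,v):=\{y\in\mathcal X:\langle v,E_r^{-1}y\rangle\le0\},\qquad v\in T_r\mathcal X, \tag{1.1}$$

where $E$ is the exponential map.

Such a set need not be convex, so the usual projection theorem does not apply. However, uniqueness of nearest points does not require convexity in negative curvature, as the complement of an open horoball in hyperbolic space shows. We therefore ask: *on which Hadamard manifolds does every point have exactly one nearest point in every half-space?*

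### 1.1 Our contributions

Let $\varrho(\mathcal X)\in[0,\infty]$ be the largest number such that, for every half-space, all points at distance less than $\varrho(\mathcal X)$ from it have a unique projection. The question is when $\varrho(\mathcal X)=\infty$. Theorem 3.1 characterizes $\varrho(\mathcal X)$ by a pointwise inequality, from which we obtain the following results.

- **Rigidity.** If $\mathcal X$ contains a flat plane and $\varrho(\mathcal X)=\infty$, then $\mathcal X$ is Euclidean (Theorem 3.2). No lower curvature bound, analyticity or group action is assumed. This is our main result.
- **Symmetric spaces.** A symmetric Hadamard manifold has $\varrho=\infty$ if it is Euclidean or of rank one, and $0<\varrho<\infty$ otherwise. For positive definite $n\times n$ matrices with the affine-invariant metric, $1\le\varrho<2.24$ for all $n\ge2$ (Theorems 3.3 and 3.4, Corollary 3.2, Example 4.1).
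- **Pinched curvature.** If $-b^2\le K\le-1$ with $1\le b<2$ and $\|\nabla R\|\le\Lambda$, then $\varrho(\mathcal X)$ has an explicit positive lower bound depending only on $b$ and $\Lambda$. It is infinite for $b^2=3/2$ and $\Lambda=1/2$ (Theorem 3.5).
- **Sharpness.** For every $b>2$ there is a manifold with $-b^2\le K\le-1$, bounded $\nabla R$ and $\varrho=0$. For every $b>1$, the bounds on $K$ alone allow arbitrarily small $\varrho$ (Example 4.2).

### 1.2 Background and organization

Ferreira, Lucambio Pérez and Németh [3] introduced projections onto the sets (1.1) into an extragradient method. They assumed constant curvature, which makes these sets convex. Half-spaces are also convex on surfaces, and the recent hybrid proximal method of Louzeiro, Serra and Vieira [4] takes their convexity as a hypothesis. There are no further cases. If all half-spaces are convex, their boundaries are totally geodesic, and Cartan's axiom of planes forces constant curvature in dimension at least three (see [5] and also [6]). Kristály et al. [7] showed that the functions in (1.1) are all affine only in Euclidean space. Díaz Millán et al. [8] avoid the difficulty by working with Busemann functions.

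Chebyshev sets in Riemannian manifolds, that is, sets with unique nearest points, are studied in [9]. To our knowledge, the Chebyshev property of the sets (1.1) has not been examined beyond the convex cases. In complex hyperbolic space their boundaries are bisectors, and that case of Theorem 3.3 can also be derived from the slice decomposition in [12, Chapter 5].

We use several established ideas. The notion of reach and the Euclidean form of Lemma 3.1 are due to Federer [10]. Global conclusions from the complete absence of focal points go back to Hermann [11]. The form $G_x$ below is the one whose second derivative gives the Ma–Trudinger–Wang tensor [14]; here its first derivative matters. The balance of growth rates in Theorem 3.5 is the one behind the Hirsch–Pugh theorem on horospherical foliations [13].

Section 2 fixes notation. Section 3 proves the criterion, the rigidity theorem and the positive results. Section 4 gives two examples and the consequences for the algorithms of [1]. Section 5 concludes.

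## 2 Notation and terminology

Throughout, $\mathcal X$ is a smooth Hadamard manifold of dimension at least two, with distance $s$ and parallel transport $\mathrm{PT}$. Each map $E_x:T_x\mathcal X\to\mathcal X$ is a diffeomorphism, and the gradient of $\frac12s^2(\cdot,r)$ at $x$ is $-E_x^{-1}r$. The sectional curvature of an orthonormal pair $J,T$ is $K=R(J,T,T,J)$. The norms of $R$ and $\nabla R$ are their suprema over unit vectors. If $|K|\le b^2$, then Berger's inequality gives $\|R\|\le\frac43b^2$ [18].

**Definition 2.1** A *half-space* is a set $H=H(r,v)$ as in (1.1) with $v\ne0$. Its *defining function* is $f=\langle v,E_r^{-1}\cdot\rangle$, and its boundary is $\Sigma=E_r(v^\perp)$.

The gradient of $f$ never vanishes, and $\Sigma$ is a connected smooth hypersurface. Since $\Sigma$ is a union of geodesics through $r$,

$$E_y^{-1}r\in T_y\Sigma\qquad(\forall y\in\Sigma). \tag{2.1}$$

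**Definition 2.2** The *reach* of $H$ is the supremum of all $\delta\ge0$ such that every $q$ with $s(q,H)<\delta$ has exactly one nearest point in $H$. The infimum of the reaches of all half-spaces is $\varrho(\mathcal X)$.

For $w,N\in T_x\mathcal X$, define two symmetric bilinear forms on $T_x\mathcal X$ by

$$G_x(w):=\operatorname{Hess}_x\tfrac12s^2(\cdot,E_xw),\qquad S_x(w,N):=\frac{d}{d\theta}\Big|_{\theta=0}G_x(w+\theta N).$$

The next lemma collects standard consequences of the second variation formula and Hessian comparison.

**Lemma 2.1** (see [15]) *Let $T\in T_x\mathcal X$ be a unit vector, $\rho>0$ and $\gamma(t)=E_x(tT)$.*

(i) *We have*
$$\rho^{-1}G_x(\rho T)(J,J)=\min\int_0^\rho\big(\|Y'\|^2-R(Y,\gamma',\gamma',Y)\big)\,dt,$$
*where $Y$ ranges over the fields along $\gamma$ with $Y(0)=J$ and $Y(\rho)=0$. The Jacobi field is the unique minimizer. In particular, $G_x(\rho T)(J,J)\ge\|J\|^2$, and the minimum is strictly decreasing in $\rho$ when $J\ne0$.*

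(ii) *$G_x(w)(w,J)=\langle w,J\rangle$ for all $w,J$.*

(iii) *If $-b^2\le K\le-1$, the eigenvalues of $\rho^{-1}G_x(\rho T)$ on $T^\perp$ lie in $[\coth\rho,\ b\coth b\rho]$.*

The Busemann function of a unit speed ray $\gamma$ is $h=\lim_{t\to\infty}(s(\cdot,\gamma(t))-t)$. It is convex and $C^2$, and $-\nabla h$ is the unit field tangent to the rays asymptotic to $\gamma$ [17]. The set $\{h<0\}$ is the union of the open balls with center $\gamma(t)$ and radius $t$.

A *flat plane* is an isometrically embedded copy of the metric space $\mathbb R^2$. It is totally geodesic. Two lines, or two flat planes, are *parallel* if their Hausdorff distance is finite.

**Lemma 2.2** ([16, II.2.12 and II.2.14]) *Two parallel flat planes span a convex set isometric to $\mathbb R^2\times[0,a]$. The union of the lines parallel to a given line is a closed convex set that splits as $\mathbb R\times\mathcal Y$, with these lines as the sets $\mathbb R\times\{y\}$.*

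The following lemma relates $S_x$ to half-spaces.

**Lemma 2.3** *Let $w,N\in T_x\mathcal X$ with $N\ne0$, and put $r=E_xw$ and $v=d(E_x)_wN$. The defining function of $H(r,v)$ satisfies*

$$f(x)=-\langle w,N\rangle,\qquad\nabla f(x)=N,\qquad\operatorname{Hess}f(x)=-S_x(w,N).$$

*For fixed $x$, every pair $(r,v)$ with $v\ne0$ arises in this way.*

*Proof* Let $r_\theta=E_x(w+\theta N)$. Then $f=-\partial_\theta|_{\theta=0}\,\frac12s^2(\cdot,r_\theta)$. At $x$, the value, gradient and Hessian of $\frac12s^2(\cdot,r_\theta)$ are $\frac12\|w+\theta N\|^2$, $-(w+\theta N)$ and $G_x(w+\theta N)$. Differentiating in $\theta$ gives the formulas. The last statement holds because $E_x$ is a diffeomorphism. $\square$

## 3 Main results

### 3.1 A criterion for unique projections

For a half-space $H$, define the outward normal exponential map by

$$\Psi(y,\tau):=E_y\big(\tau\nabla f(y)/\|\nabla f(y)\|\big),\qquad (y,\tau)\in\Sigma\times\mathbb R.$$

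If $y$ is a nearest point of $H$ to $q\notin H$, then $q=\Psi(y,s(q,H))$.

**Lemma 3.1** *If $H$ has reach at least $\delta\in(0,\infty]$, then $s(\Psi(y,\tau),H)=\tau$ for all $y\in\Sigma$ and $0<\tau<\delta$.*

*Proof* On the open set $\{q:0<s(q,H)<\delta\}$, the projection $\mathbf{Pj}_H$ is single-valued, and hence continuous by compactness. The map $q\mapsto(\mathbf{Pj}_Hq,s(q,H))$ into $\Sigma\times(0,\delta)$ is injective, so its image is open by invariance of domain. This image is $\{(y,\tau):s(\Psi(y,\tau),H)=\tau\}$, which is also closed. Since $\Sigma\times(0,\delta)$ is connected, the map is onto. $\square$

**Theorem 3.1** *Let $\delta\in(0,\infty]$. Then $\varrho(\mathcal X)\ge\delta$ if and only if*

$$S_x(w,N)(J,J)\le\tau^{-1}G_x(\tau N)(J,J) \tag{3.1}$$

*for all $x\in\mathcal X$, all unit vectors $N\in T_x\mathcal X$, all $w,J\in N^\perp$ and all $\tau\in(0,\delta)$.*

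*Proof* By Lemma 2.3, the triples $(x,w,N)$ in the statement describe all half-spaces with a marked boundary point $x$, where $N$ is the outer unit normal at $x$. A curve $c$ in $\Sigma$ with $c(0)=x$ and $c'(0)=J$ satisfies $\langle c''(0),N\rangle=S_x(w,N)(J,J)$. Hence the restriction of $\frac12s^2(\cdot,\Psi(x,\tau))$ to $\Sigma$ has a critical point at $x$ with Hessian

$$\big(G_x(\tau N)-\tau S_x(w,N)\big)\big|_{N^\perp}. \tag{3.2}$$

If $\varrho(\mathcal X)\ge\delta$, this critical point is a minimum by Lemma 3.1, and (3.1) follows.

Conversely, assume (3.1). By the strict monotonicity in Lemma 2.1(i), the form (3.2) is positive definite for $0\le\tau<\delta$. So there are no focal points in this range, and $\Psi$ is a local diffeomorphism at every point of $\Sigma\times[0,\delta)$. It suffices to show that a point $q\notin H=H(r,v)$ has at most one preimage in $\Sigma\times(0,\delta)$.

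Let $c:[0,1]\to\mathcal X$ be the geodesic from $q$ to $r$. Starting at a preimage of $q$, lift $c$ through $\Psi$ to a path $(y(\theta),\tau(\theta))$. Since $f(c(\theta))=(1-\theta)f(q)$, we have $\tau(\theta)>0$ for $\theta<1$. The first variation formula gives

$$\tau\tau'=-\langle c',E_c^{-1}y\rangle.$$

By (2.1), either $y=r$ or the triangle with vertices $c(\theta),y,r$ has a right angle at $y$. In both cases its angle at $c(\theta)$ is at most $\pi/2$, so $\tau'\le0$.

The lift therefore stays in a compact subset of $\Sigma\times[0,\delta)$ and extends to $[0,1]$. At $\theta=1$, the vector $E_y^{-1}r$ is both normal and tangent to $\Sigma$, so the lift ends at $(r,0)$. Two lifts through a local diffeomorphism that share an endpoint coincide. Thus the preimage of $q$ is unique. $\square$

**Remark 3.1** If $\mathcal Y\subset\mathcal X$ is a complete connected totally geodesic submanifold, its forms $G$ and $S$ are restrictions of those of $\mathcal X$. Theorem 3.1 then gives $\varrho(\mathcal X)\le\varrho(\mathcal Y)$.

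### 3.2 Rigidity in the presence of a flat plane

In Lemmas 3.2–3.4 we assume the following two conditions.

(C1) $\varrho(\mathcal X)=\infty$.

(C2) $\mathcal X$ contains a flat plane $F$.

Identify $F$ with $\mathbb R^2$, and let $\pi:\mathcal X\to F$ be the nearest point map, which is smooth. For a unit vector $e\in\mathbb R^2$, let $h_e$ be the Busemann function of the ray $t\mapsto te$. On $F$ we have $h_e(y)=-\langle y,e\rangle$ and $\nabla h_e=-e$.

For $r\in\mathcal X$ and a unit vector $N\in\mathbb R^2$, write $x=\pi r$ and $w=E_x^{-1}r$, and set

$$Z_N(r):=d(E_x)_wN,\qquad f_{r,N}:=\langle Z_N(r),E_r^{-1}\cdot\rangle.$$

We first show that every distance function is rotationally symmetric on $F$.

**Lemma 3.2** *Let $r\in\mathcal X$.*

(i) *If $y\in\mathcal X$ satisfies $h_N(y)=h_N(\pi r)$ and $h_{-N}(y)=h_{-N}(\pi r)$, then $f_{r,N}(y)=0$.*

(ii) *There is a function $\Phi_r$ such that $s(r,y)=\Phi_r(\|y-\pi r\|)$ for all $y\in F$.*

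(iii) *The number $\omega(r):=\inf_{D\ge0}(\Phi_r(D)-D)$ is nonnegative, and for every unit $e\in\mathbb R^2$,*

$$h_e(r)=\omega(r)-\langle\pi r,e\rangle. \tag{3.3}$$

*Proof* Put $f=f_{r,N}$. Since $w\perp N$, Lemma 2.3 gives $f(x)=0$ and $\nabla f(x)=N$. Apply Lemma 3.1 to the half-spaces $\{f\le0\}$ and $\{f\ge0\}$ at $x$, and let $\tau\to\infty$. This gives

$$\{h_N<h_N(x)\}\subset\{f>0\},\qquad\{h_{-N}<h_{-N}(x)\}\subset\{f<0\}. \tag{3.4}$$

A point $y$ as in (i) lies in the closure of both horoballs, so $f(y)=0$.

Now let $y\in F\setminus\{x\}$, and choose $N\perp y-x$. Then $f(y)=0$ by (i). Every direction at $y$ having positive inner product with $N$ enters the first horoball in (3.4). Hence $\nabla f(y)$ is a positive multiple of $N$, and (2.1) yields $E_y^{-1}r\perp N$. So $s^2(r,\cdot)$ has zero derivative along the circles in $F$ centered at $x$, which proves (ii).

We have $\Phi_r(D)\ge D$ because $\pi$ is nonexpansive. Since $\Phi_r$ is 1-Lipschitz, $\Phi_r(D)-D$ decreases to $\omega(r)\ge0$. Letting $t\to\infty$ in $\Phi_r(\|te-\pi r\|)-t$ gives (3.3). $\square$

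In particular, $\omega=\frac12(h_e+h_{-e})$ for every $e$. So $\omega$ is convex, is $C^2$ and vanishes on $F$.

Let $F'$ be a flat plane parallel to $F$. Lemma 2.2 identifies $F'$ with $\mathbb R^2$ in such a way that its rays $t\mapsto te$ have the same Busemann functions $h_e$. Applying (3.3) to $F'$ shows that $F'$ defines the same function $\omega$ and, in these coordinates, the same map $\pi$.

The second part of the next lemma substitutes for a group of translations along $F$.

**Lemma 3.3**

(i) *Every zero of $\omega$ lies on a flat plane parallel to $F$.*

(ii) *For all $r\in\mathcal X$ and $y\in F$, there is $\tilde r$ with $\pi\tilde r=y$, $\Phi_{\tilde r}=\Phi_r$, and $s(\tilde r,F')=s(r,F')$ for every flat plane $F'$ parallel to $F$.*

*Proof* (i) A zero $r$ minimizes $\omega$, so $\nabla h_e(r)=-\nabla h_{-e}(r)$. Thus, for each $e$, the point $r$ lies on a line parallel to $\mathbb Re$.

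Let $e_1,e_2$ be orthonormal. The lines parallel to $\mathbb Re_1$ form a closed convex set $\mathbb R\times\mathcal Y$ containing $r$, in which $F=\mathbb R\times\ell$ for a line $\ell\subset\mathcal Y$. The line through $r$ parallel to $\mathbb Re_2$ lies in this set, since its two halves are limits of segments from $r$ to $F$. Its $\mathbb R$-coordinate is affine and bounded, and so is constant. It therefore projects to a line $\ell'\subset\mathcal Y$ parallel to $\ell$. The required plane is $\mathbb R\times\ell'$.

(ii) By Lemma 3.2(ii), the Hessian of $\frac12s^2(\cdot,r)|_F$ at $x=\pi r$ is $a(r)$ times the identity, where $a\ge1$ is smooth. The gradient of $\frac12s^2(\cdot,E_x(w+\theta N))|_F$ at $x$ is $-\theta N$. Implicit differentiation of the critical point gives $d\pi(Z_N)=N/a$.

Let $r(t)$ be an integral curve of the smooth field $aZ_N$, so that $\pi r(t)=\pi r(0)+tN$. For $z\in\mathbb R^2$ with $z\perp N$, put $y(t)=\pi r(t)+z$. Parts (i) and (ii) of Lemma 3.2 give

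$$\frac d{dt}\,\tfrac12s^2(r(t),y(t))=-a\,f_{r(t),N}(y(t))-\langle E_{y(t)}^{-1}r(t),N\rangle=0.$$

Hence $\Phi_{r(t)}$ does not depend on $t$. In particular $s(r(t),F)$ is constant, so the curve stays in a compact set on bounded time intervals and exists for all $t$.

The nearest point $y'$ of $F'$ to $r(t)$ has coordinate $\pi r(t)$, so Lemma 3.2(i) applies to it. Thus

$$\frac d{dt}\,\tfrac12s^2(r(t),F')=-a\,f_{r(t),N}(y')=0.$$

It remains to start at $r(0)=r$ and choose $N$ and $t$ with $\pi r+tN=y$. $\square$

**Lemma 3.4** *There is a constant $M=M(F)$ with the following property. If a unit speed geodesic $\gamma$ starts on $F$ at an angle $\phi<\pi/2$ to $F$, then*

$$\omega(\gamma(t))\le M\phi t^2+\phi t\qquad(\forall t>0). \tag{3.5}$$

*Proof* We may assume $\phi>0$. Put $x=\gamma(0)$, $r=\gamma(t)$ and $D=\|x-\pi r\|\in(0,t]$. Then $t=\Phi_r(D)$ and $\cos\phi=\Phi_r'(D)$. So $t$, $\phi$ and $\omega(r)$ depend only on $\Phi_r$ and $D$. By Lemma 3.3(ii), we may assume that $x$ is the origin of $F$. Let $M=\max_{\|N\|=1}\|G_x(N)\|$ at this point.

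Write $\gamma'(0)=T_\phi$, where $T_\theta=\cos\theta\,e+\sin\theta\,n$ with unit vectors $e$ tangent and $n$ normal to $F$. Let $J$ be a unit vector tangent to $F$ and orthogonal to $e$. Both $T_\theta$ and $J$ are orthogonal to the unit vector $\partial_\theta T_\theta$. Inequality (3.1) with $\tau=1$ gives

$$\partial_\theta\, G_x(tT_\theta)(J,J)=t\,S_x(tT_\theta,\partial_\theta T_\theta)(J,J)\le Mt.$$

At $\theta=0$ we have $G_x(te)(J,J)=1$, because $F$ is flat. At $\theta=\phi$ we obtain the angular Hessian of the radial function $\frac12\Phi_r^2$, namely $\Phi_r(D)\Phi_r'(D)/D=t\cos\phi/D$. Hence $t\cos\phi/D\le1+Mt\phi$, and

$$\omega(r)\le t-D\le M\phi tD+t(1-\cos\phi)\le M\phi t^2+\phi t.\qquad\square$$

**Theorem 3.2** *If $\mathcal X$ contains a flat plane and every point has a unique nearest point in every half-space, then $\mathcal X$ is isometric to a Euclidean space.*

*Proof* We first show that $\omega\equiv0$. Suppose that $\omega(r)>0$. Fix a unit vector $e\in\mathbb R^2$, and let $\sigma:\mathbb R\to\mathcal X$ be the geodesic with $\sigma(0)=r$ and $\sigma'=\nabla h_e$. For any $F'$ parallel to $F$, the function $s(\sigma(t),F')$ is convex and bounded as $t\to-\infty$. It is therefore nondecreasing.

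*Step 1: $\sigma$ approaches a parallel plane.* Since $\nabla h_{\pm e}$ are unit vectors,

$$(\omega\circ\sigma)'=\langle\nabla\omega,\nabla h_e\rangle=\|\nabla\omega\|^2.$$

Convexity gives $\omega(q)\le\|\nabla\omega(q)\|\,s(q,F)$ for all $q$. Consequently

$$(\omega\circ\sigma)'(t)\ge\frac{\omega(\sigma(t))^2}{s^2(r,F)}\qquad(\forall t\le0).$$

Thus $m:=(\omega\circ\sigma)'(0)$ is positive. Since $\omega\ge0$, the same inequality forces $\omega(\sigma(t))\to0$ as $t\to-\infty$.

Apply Lemma 3.3(ii) to $\sigma(-j)$, $j\in\mathbb N$, to get points $r_j$ with $\pi r_j=0$. They lie within distance $s(r,F)$ of the origin, and $\omega(r_j)=\omega(\sigma(-j))\to0$. By Lemma 3.3(i), a subsequence converges to a point on a flat plane $F'$ parallel to $F$. Since $s(\sigma(-j),F')=s(r_j,F')$, monotonicity gives

$$s(\sigma(t),F')\to0\qquad(t\to-\infty).$$

*Step 2: contradiction with (3.5).* Let $\varepsilon>0$. Choose $t_0\le0$ such that $z=\sigma(t_0)$ satisfies $s(z,F')\le\varepsilon$. Let $\gamma_j$ be the unit speed geodesic that starts at the point of $F'$ with coordinate $je$ and passes through $z=\gamma_j(L_j)$. Then $L_j\to\infty$ and $\gamma_j'(L_j)\to\sigma'(t_0)$. It follows that $(\omega\circ\gamma_j)'(L_j-t_0)\to m$. As $\omega$ is convex and nonnegative,

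$$\omega(\gamma_j(2L_j))\ge(L_j+t_0)(m+o(1)).$$

Let $\phi_j$ be the initial angle between $\gamma_j$ and $F'$. Convexity of $s(\gamma_j(\cdot),F')$ gives $L_j\sin\phi_j\le\varepsilon$. Lemma 3.4, applied to $F'$, yields

$$\omega(\gamma_j(2L_j))\le4M(F')\phi_jL_j^2+2\phi_jL_j.$$

Dividing by $L_j$ and letting $j\to\infty$, we obtain $m\le4M(F')\varepsilon$. Neither $m$ nor $F'$ depends on $\varepsilon$, so this contradicts $m>0$. Hence $\omega\equiv0$.

*Step 3: flatness.* Now $h_e=-h_{-e}$ is both convex and concave, so $\nabla h_e$ is parallel. Since $F$ was arbitrary, every vector tangent to a flat plane extends to a parallel field on $\mathcal X$. In particular, $\mathcal X$ splits as $\mathbb R\times\mathcal Y$. In such a product, every tangent vector is tangent to a flat plane $\mathbb R\times\ell$. So every tangent vector extends to a parallel field, and $R=0$. $\square$

**Corollary 3.1** *Suppose that $\varrho(\mathcal X)=\infty$ and that $\mathcal X$ is not Euclidean. Then $\mathcal X$ is not a nontrivial Riemannian product. If its isometry group acts cocompactly, then $\mathcal X$ is Gromov hyperbolic.*

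*Proof* A nontrivial product contains a flat plane. A proper cocompact CAT(0) space without a flat plane is Gromov hyperbolic [16, III.H.1.5]. $\square$

### 3.3 Symmetric spaces and pinched curvature

We now turn to manifolds on which (3.1) can be verified.

**Theorem 3.3** *Real, complex and quaternionic hyperbolic spaces and the Cayley hyperbolic plane satisfy $\varrho(\mathcal X)=\infty$.*

*Proof* Normalize the metric so that, for each unit vector $T$, the eigenvalues of $-R(\cdot,T)T$ on $T^\perp$ belong to $\{1,4\}$. Let $Q_T$ be the orthogonal projection onto the eigenspace of $4$. For unit vectors $J$ and $T$,

$$-R(J,T,T,J)=1-\langle J,T\rangle^2+3\|Q_TJ\|^2.$$

The left side is symmetric in $J$ and $T$, so $\|Q_TJ\|=\|Q_JT\|$. Solving the Jacobi equation and using $2\coth2\rho=\coth\rho+\tanh\rho$, we obtain

$$G_x(\rho T)(J,J)=\langle J,T\rangle^2+\rho\coth\rho\,\big(1-\langle J,T\rangle^2\big)+\rho\tanh\rho\,\|Q_JT\|^2.$$

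Let $N$ be a unit vector orthogonal to $T$ and $J$. Rotating $T$ towards $N$ gives

$$S_x(\rho T,N)(J,J)=2\tanh\rho\,\langle Q_JT,N\rangle=\tanh\rho\,\langle(2Q_J-I)T,N\rangle\le1,$$

since $2Q_J-I$ is an isometry. The bound extends to $\rho=0$ by continuity. The right side of (3.1) is at least $\coth\tau>1$, so Theorem 3.1 applies with $\delta=\infty$. $\square$

Let $\mathcal P_n$ denote the real symmetric positive definite $n\times n$ matrices, with the metric $\langle U,V\rangle_A=\operatorname{tr}(A^{-1}UA^{-1}V)$.

**Theorem 3.4** *On $\mathcal P_n$, $n\ge2$, we have*

$$|S_x(w,N)(J,J)|\le\|N\|\,\|J\|^2\qquad(\forall x,w,N,J). \tag{3.6}$$

*Consequently $\varrho(\mathcal P_n)\ge1$.*

*Proof* By Lemma 2.3, we must show that $\|\operatorname{Hess}f\|\le\|\nabla f\|$ for every defining function $f$. After an isometry, $r=I$, $f(A)=\operatorname{tr}(V\log A)$, and the point $A$ under consideration is diagonal.

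The geodesics through $A$ are $A(t)=A^{1/2}e^{tJ}A^{1/2}$ with $J$ symmetric, and their speed is the Frobenius norm $\|J\|_F$. Differentiating

$$\log A(t)=\int_0^\infty\big((1+\theta)^{-1}I-(A(t)+\theta I)^{-1}\big)\,d\theta$$

at $t=0$ gives

$$(\log A)'=\int_0^\infty M_\theta JM_\theta\,d\theta,\qquad(\log A)''=\int_0^\infty M_\theta JD_\theta JM_\theta\,d\theta.$$

Here $M_\theta=A^{1/2}(A+\theta I)^{-1}$ is diagonal with positive entries, and $D_\theta=(\theta I-A)(\theta I+A)^{-1}$ is diagonal with entries in $[-1,1]$.

The first formula shows that $\nabla f$ corresponds to the symmetric matrix $N$ with entries $N_{il}=V_{il}\int_0^\infty(M_\theta)_{ii}(M_\theta)_{ll}\,d\theta$. The second formula and the Cauchy–Schwarz inequality then give

$$|(f\circ A)''(0)|\le\sum_{i,l}|N_{il}|\sum_j|J_{ij}||J_{jl}|\le\|N\|_F\|J\|_F^2.$$

This proves (3.6). The right side of (3.1) is at least $\|J\|^2/\tau$, so (3.1) holds for $\tau<1$. $\square$

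**Corollary 3.2** *A symmetric Hadamard manifold satisfies $\varrho=\infty$ if it is Euclidean or of rank one. In all other cases, $0<\varrho<\infty$.*

*Proof* The first statement follows from convexity and Theorem 3.3. The remaining spaces contain flat planes, so $\varrho<\infty$ by Theorem 3.2.

Every irreducible symmetric space of noncompact type is homothetic to a totally geodesic submanifold of some $\mathcal P_n$ [19, Section 2.6]. Up to a constant factor, (3.6) passes to such submanifolds, to rescalings and to products. It is trivial for Euclidean factors. Theorem 3.1 now gives $\varrho>0$. $\square$

The next theorem shows that symmetry is not needed.

**Theorem 3.5** *Suppose that $-b^2\le K\le-1$ with $1\le b<2$, and that $\|\nabla R\|\le\Lambda$. Put*

$$\kappa:=\frac{b-1}2+\frac{\Lambda+(b^2-1)\left(2+\frac23b^2\right)}{4-b^2}.$$

*If $\kappa\le1$, then $\varrho(\mathcal X)=\infty$. Otherwise $\varrho(\mathcal X)\ge\operatorname{arcoth}\kappa$. In particular, $\varrho(\mathcal X)=\infty$ whenever $-\frac32\le K\le-1$ and $\|\nabla R\|\le\frac12$.*

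*Proof* Let $T,N$ be orthonormal, $\rho>0$ and $S=S_x(\rho T,N)$. By Theorem 3.1, Lemma 2.1(iii) and continuity at $\rho=0$, it suffices to show that $|S(J,J)|\le\kappa$ for every unit $J\perp N$.

Differentiating Lemma 2.1(ii) gives $\rho S(T,J)=-G_x(\rho T)(N,J)$ for $J\perp N$. Hence $S(T,T)=0$. For a unit vector $J$ orthogonal to $T$ and $N$, Lemma 2.1(iii) yields

$$|S(T,J)|\le\tfrac12(b\coth b\rho-\coth\rho)\le\tfrac12(b-1). \tag{3.7}$$

The last inequality holds because $b\coth b\rho-b=2b/(e^{2b\rho}-1)$ decreases in $b$.

We next bound $S(J,J)$ for such a vector $J$. Put $\gamma_\theta(t)=E_x(t(\cos\theta\,T+\sin\theta\,N))$, and write $T$ also for $\gamma_0'$. Let $V$ and $Y$ be the Jacobi fields along $\gamma_0$ with

$$V(0)=0,\quad V'(0)=N,\qquad Y(0)=J,\quad Y(\rho)=0.$$

Both are orthogonal to $T$.

Identify the fields along the curves $\gamma_\theta$ by parallel transport from $x$. A field that is independent of $\theta$ in this identification has covariant $\theta$-derivative given, at $\theta=0$, by the skew operator $\Omega(t)=\int_0^tR(T,V)\,dt'$, integrated in a parallel frame. Since $Y$ is stationary, we may hold it fixed when differentiating the minimum in Lemma 2.1(i). This gives

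$$S(J,J)=-\int_0^\rho\Big((\nabla_VR)(Y,T,T,Y)+2R(\Omega Y,T,T,Y)+2R(Y,V',T,Y)\Big)\,dt. \tag{3.8}$$

The last two terms vanish for a tensor of constant curvature, because $\Omega$ is skew and $Y,V'\perp T$. In them we may therefore replace $R$ by $W=R-R_0$, where $R_0$ has constant curvature $-(1+b^2)/2$. The sectional curvatures of $W$ are at most $(b^2-1)/2$ in absolute value. So the symmetric form $W(\cdot,u,u,\cdot)$ has norm at most $\frac12(b^2-1)\|u\|^2$.

Jacobi field comparison and Berger's inequality give

$$\|Y\|\le e^{-t},\quad\|V\|\le\frac{\sinh bt}b,\quad\|V'\|\le\cosh bt,\quad\|\Omega\|\le\tfrac43(\cosh bt-1).$$

Therefore

$$
\begin{aligned}
|S(J,J)|&\le\int_0^\infty e^{-2t}\Big(\Lambda\frac{\sinh bt}b+(b^2-1)\big(\tfrac43(\cosh bt-1)+\cosh bt\big)\Big)\,dt\\
&=\frac{\Lambda+(b^2-1)\left(2+\frac23b^2\right)}{4-b^2}.
\end{aligned}
$$

Split an arbitrary unit vector of $N^\perp$ into its components along $T$ and orthogonal to $T$. The last estimate, (3.7) and $S(T,T)=0$ give the bound $\kappa$. Finally, $\kappa<0.92$ when $b^2=\frac32$ and $\Lambda=\frac12$. $\square$

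## 4 Examples

The two examples below show how far Theorems 3.4 and 3.5 can be improved.

**Example 4.1** Let $\mathcal X=\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ has curvature $-1$. Let $e_1,e_2,e_3$ be an orthonormal basis at $x$, with $e_3$ tangent to $\mathbb R$, and put $\zeta(\rho)=\rho\coth\rho$. For a unit vector $J$ tangent to $\mathbb H^2$,

$$G_x(w)(J,J)=1+\big(\zeta(\|\bar w\|)-1\big)\Big(1-\frac{\langle J,\bar w\rangle^2}{\|\bar w\|^2}\Big),$$

where $\bar w\neq0$ is the $\mathbb H^2$-component of $w$. For $0<\varepsilon<\pi/2$, take

$$J=\frac{e_1+\sqrt2e_2}{\sqrt3},\qquad N=\cos\varepsilon\,\frac{\sqrt2e_1-e_2}{\sqrt3}+\sin\varepsilon\,e_3,\qquad w=\rho e_1+ce_3,$$

with $c$ chosen so that $w\perp N$. After division by $\cos\varepsilon$, inequality (3.1) reads

$$\frac{2\sqrt2}{3\sqrt3}\Big(\zeta'(\rho)+\frac{\zeta(\rho)-1}\rho\Big)\le\coth(\tau\cos\varepsilon).$$

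Letting $\rho\to\infty$ and then $\varepsilon\to0$, we find

$$\varrho(\mathbb H^2\times\mathbb R)\le\operatorname{arcoth}\sqrt{32/27}<1.58.$$

The manifold $\mathcal P_2$ is $\mathbb H^2\times\mathbb R$ with distances multiplied by $\sqrt2$, and it is totally geodesic in $\mathcal P_n$. By Remark 3.1 and Theorem 3.4,

$$1\le\varrho(\mathcal P_n)<2.24\qquad(\forall n\ge2).$$

**Example 4.2** Fix $1<\alpha\le\beta<b$. On $\mathbb R^3$ with coordinates $(t,y,z)$, put $\xi=e^{\alpha t}y$ and $\eta=e^{\beta t}z$. Consider the metric

$$g=u^2dt^2+e^{2\alpha t}dy^2+e^{2\beta t}dz^2,\qquad u=1+\lambda\,\xi^2\eta\,\chi(\xi/\varepsilon,\eta/\varepsilon).$$

Here $\lambda>0$, $0<\varepsilon\le1$, and $\chi$ is a fixed smooth function of compact support that equals $1$ near the origin.

The metric $g_0$ with $u=1$ is complete, and its sectional curvatures lie in $[-\beta^2,-\alpha^2]$. Its orthonormal frame $e_0=\partial_t$, $e_1=e^{-\alpha t}\partial_y$, $e_2=e^{-\beta t}\partial_z$ has constant connection coefficients. On functions of $(\xi,\eta)$, these fields act as $\alpha\xi\partial_\xi+\beta\eta\partial_\eta$, $\partial_\xi$ and $\partial_\eta$. Hence the $j$-th covariant derivative of $g-g_0$ is $O(\lambda\varepsilon^{3-j})$ uniformly, for $0\le j\le3$. When $\lambda\varepsilon$ is small, $g$ is therefore a Hadamard metric with $-b^2\le K\le-1$ and bounded $\nabla R$.

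We apply the identity (3.8), whose derivation used no pinching, along the $t$-axis with $T=e_0$, $J=e_1$ and $N=e_2$. For $g_0$ the result is zero, because $\Sigma=\{z=0\}$ is totally geodesic.

Near the axis, $g-g_0=2\lambda\xi^2\eta\,dt^2$ up to terms of higher order. So the axis remains a geodesic, and $R$, $V$, $Y$ and $\Omega$ are unchanged along it. The only change in (3.8) is that $(\nabla_{e_2}R)(e_1,e_0,e_0,e_1)$ decreases by $\partial_\eta\partial_\xi^2u=2\lambda$. Thus

$$S_x(\rho T,N)(J,J)=2\lambda\int_0^\rho\frac{\sinh\beta t}{\beta}\,\frac{\sinh^2\alpha(\rho-t)}{\sinh^2\alpha\rho}\,dt. \tag{4.1}$$

By Theorem 3.1 and Lemma 2.1(iii), this is at most $b\coth b\tau$ whenever $0<\tau<\varrho(\mathcal X)$.

*Case 1: $b>2$.* Choose $\beta=2\alpha$. By Fatou's lemma, (4.1) tends to infinity with $\rho$. Hence $\varrho(\mathcal X)=0$, although $\nabla R$ is bounded.

*Case 2: any $b>1$.* Choose $\alpha=\beta$ and $\rho=1$, and let $\lambda\to\infty$ while $\lambda\varepsilon$ stays small. Then (4.1) tends to infinity, so $\varrho(\mathcal X)\to0$. Thus the dependence on $\Lambda$ in Theorem 3.5 cannot be removed.

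**Remark 4.1** These results have the following consequences for Algorithms 3.1–3.3 of [1], with vector field $B$, feasible set $C$ and iterates $g_m,r_m$.

(i) The algorithms project $t_m=E_{g_m}(-c_m\mathrm{PT}_{g_m,r_m}Br_m)$ onto a set $H(r_m,v_m)$, where $c_m$ is a scalar step parameter. This set contains $r_m$. The projection is therefore unique whenever
$$s(g_m,r_m)+|c_m|\,\|Br_m\|<\varrho(\mathcal X).$$
This always holds on rank one symmetric spaces. On $\mathcal P_n$, it suffices that the left side is less than $1$.

(ii) If $\varrho(\mathcal X)<\infty$, ambiguity can occur in the first iteration of their Algorithm 3.1. Take a half-space $H(r,v)$ and a point $t$ with two nearest points in it, and choose $g_0\ne r$. Prescribe $Bg_0$ and $Br$ by
$$E_r^{-1}g_0-\vartheta_0\mathrm{PT}_{r,g_0}Bg_0=v,\qquad E_{g_0}(-c_0\mathrm{PT}_{g_0,r}Br)=t,$$
where $\vartheta_0$ is the initial step size. Extend these values to a smooth field of compact support with $\nabla B=I$ at $r$. Let $C$ be a small ball with $r$ on its boundary and with outer normal at $r$ pointing to $E_{g_0}(-\vartheta_0Bg_0)$. That point differs from $r$ because $v\ne0$. Then $B$ is Lipschitz on $\mathcal X$ and strongly monotone on $C$, and $r_0=r$, but $g_1$ is not uniquely determined.

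(iii) Uniqueness alone does not justify the convergence proofs in [1], which apply a projection inequality for convex sets to the half-space $H$. Indeed, suppose that $s(\mathbf{Pj}_Hu,q)\le s(u,q)$ for all $u\in\mathcal X$ and $q\in H$. Then $\mathbf{Pj}_H$ fixes every segment with endpoints in $H$, so $H$ is convex. We make no claim here about convergence of the algorithms.

## 5 Conclusions

Unique projection onto half-spaces is strictly weaker than their convexity, and it is characterized by inequality (3.1). It holds on rank one symmetric Hadamard manifolds and under explicit bounds on $K$ and $\nabla R$. It fails on every non-Euclidean Hadamard manifold that contains a flat plane. On symmetric Hadamard manifolds, and under strict negative quarter pinching with bounded $\nabla R$, projections remain unique within a uniform distance of each half-space. We have not determined the exact value of $\varrho(\mathcal P_n)$, nor whether $-4\le K\le-1$ together with bounded $\nabla R$ implies $\varrho>0$.
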